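\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts,bm}

\newcommand{\myparatight}[1]{\smallskip\noindent{\bf {#1}:}~}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\Vert #1\Vert}
\newcommand{\hw}{\hat{\bm{w}}}
\newcommand{\loss}{\mathcal{L}}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{coro}{Corollary}

\begin{document}

\title{One Client at a Time: A Short Proof of the Recovery Bound for FedRecover}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
FedRecover repairs a poisoned global model in federated learning by repeating
the training with estimated model updates. Its main theorem bounds the distance
between the recovered model and a model trained from scratch. The original
proof expands the squared norm of an aggregated update and treats two kinds of
rounds separately. One of its inequalities is also false as written, although
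it can be repaired.

In this work, we prove the theorem in two displayed lines followed by a
geometric sum. The idea is to compare the two training runs on a single client,
before aggregation, through the inner product of their differences before and
after a gradient step. Smoothness bounds this number from below and strong
convexity bounds it from above. Together, the two bounds give exactly the
contraction factor in the theorem. The proof invokes no lemma, needs no second
derivatives, and keeps every constant. It also covers abnormality fixing, which
the original statement excludes.
\end{abstract}

\section{Introduction}
In federated learning (FL)~\cite{mcmahan}, a server trains a \emph{global
model} by aggregating \emph{model updates} that clients compute on their own
data. Malicious clients can poison this model, and the damage remains after
they are removed. The server can then train again with the remaining clients,
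which is called \emph{train-from-scratch}, but every client has to repeat all
of its work.

Cao et al.~\cite{fedrecover} proposed \emph{FedRecover} to avoid most of this
cost. In most rounds, the server estimates the model updates from the stored
history of the first training run. Their Theorem~1 says that, for smooth and
strongly convex losses, bounded estimation errors keep the recovered model
within a bounded distance of the train-from-scratch model.

However, the known arguments do more work than this statement needs. The
original proof aggregates first and then expands a square, so it has to control
cross terms between clients. Standard stability arguments for gradient descent
also apply. They rely on an additional inequality from convex analysis, or on
second derivatives, or they derive a different contraction factor and then
compare it with the required one.

\myparatight{Our work} Let $\bm{d}$ be the difference between the two global
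models, and let $\bm{u}$ be their difference after both take an exact gradient
step on \emph{one} client's loss. With learning rate $\eta$ and strong convexity
parameter $\mu$, the two assumed inequalities give the two halves of
\begin{align*}
 \nm{\bm{u}}^2\ \le\ \ip{\bm{u}}{\bm{d}}\ \le\ (1-\eta\mu)\nm{\bm{d}}^2 .
\end{align*}
Estimation errors and aggregation are then handled together by the triangle
inequality. The left half is the classical property of \emph{firm
nonexpansiveness}, so our contribution is a shorter proof and not a new
inequality. Specifically:
\begin{itemize}
 \item We give a complete proof of the recovery bound in a few lines
 (Appendix~\ref{ap:proof}), for any abnormality threshold.
 \item We compare it with the existing arguments, and we identify and repair an
 invalid step in the original proof.
\end{itemize}

\section{Background and related work}
\subsection{Background on FedRecover}
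Suppose the first $m$ of $n$ clients are malicious and have been removed. The
index $i$ always ranges over the remaining clients $m+1,\dots,n$. Client $i$
has a dataset $D_i$ and a differentiable loss $\loss_i$ on a Euclidean space.
The FedAvg rule~\cite{mcmahan} gives it the weight
$p_i=|D_i|/\sum_{j>m}|D_j|$, so $p_i\ge0$ and $\sum_ip_i=1$. As in the analysis
of~\cite{fedrecover}, an exact model update is a full gradient.

\myparatight{Train-from-scratch} From an initial model $\bm{w}_0$, this method
computes
\begin{align}
 \bm{w}_{t+1}=\bm{w}_t-\eta\sum_i p_i\nabla\loss_i(\bm{w}_t).
 \label{eq:scratch}
\end{align}

\myparatight{FedRecover} Let $\hw_t$ be the recovered model in round $t$. The
server has stored the global models $\bar{\bm{w}}_t$ and the model updates
$\bar{\bm{g}}^i_t$ of the poisoned run. It estimates $\nabla\loss_i(\hw_t)$ by
\begin{align*}
 \hat{\bm{g}}^i_t=\bar{\bm{g}}^i_t+\tilde{\bm{H}}^i_t(\hw_t-\bar{\bm{w}}_t),
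\end{align*}
where $\tilde{\bm{H}}^i_t$ is a matrix given by the L-BFGS algorithm. Exact
updates replace the estimates in the first rounds (\emph{warm-up}), at regular
intervals (\emph{periodic correction}), and in the last rounds (\emph{final
tuning}). An exact update also replaces any estimate with
$\nm{\hat{\bm{g}}^i_t}_\infty>\tau$ (\emph{abnormality fixing}). Hence every
round has the form
\begin{align}
 \hw_{t+1}=\hw_t-\eta\sum_i p_i\big(\nabla\loss_i(\hw_t)+\bm{e}^i_t\big),
 \label{eq:recover}
\end{align}
where the error $\bm{e}^i_t$ is either $\bm{0}$ or
$\hat{\bm{g}}^i_t-\nabla\loss_i(\hw_t)$.

\subsection{Model Recovery and Unlearning}
DeltaGrad~\cite{deltagrad} used stored gradients and L-BFGS to speed up
centralized retraining. After FedRecover, Jiang et al.~\cite{crab} reduced the
amount of stored history, and Li et al.~\cite{pdl} adapted the estimator to
decentralized learning. Jiang et al.\ also bound the distance to
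train-from-scratch, but for another algorithm and under other assumptions,
including bounded gradients.

\subsection{Contraction of Gradient Steps}
It is classical that a small gradient step on a smooth and strongly convex loss
is a contraction~\cite{polyak,nesterov}. For instance, Schmidt et
al.~\cite{schmidt} use this fact to analyze inexact gradients, and Hardt et
al.~\cite{hardt} use it to compare two training runs. Ryu et al.~\cite{ryu}
derive tight contraction factors by plane geometry, including under the two
inequalities assumed here. We keep the outline common to~\cite{fedrecover,
schmidt,hardt}: contract, add the error, and iterate.

We borrow two further ideas. The first is to view FedAvg as an average of
per-client maps, as in Malinovsky et al.~\cite{malinovsky} and Mangold et
al.~\cite{mangold}. The second is that a map is firmly nonexpansive exactly
when the identity minus that map is; see~\cite[Fact~1.1]{bauschke}. We check
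the implication we need directly, so our proof does not depend on any of these
references.

\section{Problem Definition}
\subsection{Threat Model}
We adopt the setting of Theorem~1 in~\cite{fedrecover}. The malicious clients
may have sent arbitrary updates in the first training run, but all of them have
been detected. The server and the remaining clients follow the protocol.

\subsection{Design Goals}
\myparatight{Full strength} The proof should give the original constants for
all allowed learning rates, weights, and initial models, without extra
regularity.

\myparatight{Self-contained} Apart from the stated assumptions, it should use
only basic properties of inner products and norms.

\section{The Recovery Bound}
\subsection{Overview}
Fix a client, and let $\bm{v}$ be the difference between its gradients at the
two global models. A gradient step splits the old difference as
$\bm{d}=\bm{u}+\eta\bm{v}$, where $\bm{u}$ is the part that remains and
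$\eta\bm{v}$ is the part that is removed. Smoothness says that these two parts
have a nonnegative inner product, so $\nm{\bm{u}}^2\le\ip{\bm{u}}{\bm{d}}$. The
right side is \emph{affine} in $\bm{v}$, and strong convexity bounds it
directly. Thus the vectors $\bm{u}$ of all clients lie in one ball around the
origin. Estimation errors enlarge its radius by a fixed amount, and a weighted
average cannot leave a ball.

\subsection{Theoretical Analysis}
The following assumptions are those of~\cite{fedrecover}.

\begin{assumption}\label{as:convex}
There are $\mu,L>0$ such that each $\loss_i$ is $\mu$-strongly convex and
$L$-smooth in the following sense. For all $\bm{w},\bm{w}'$, the differences
$\bm{d}=\bm{w}-\bm{w}'$ and
$\bm{v}=\nabla\loss_i(\bm{w})-\nabla\loss_i(\bm{w}')$ satisfy
\begin{align}
 \ip{\bm{d}}{\bm{v}}&\ge\mu\nm{\bm{d}}^2,\label{eq:convex}\\
 \ip{\bm{d}}{\bm{v}}&\ge\tfrac1L\nm{\bm{v}}^2.\label{eq:smooth}
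\end{align}
\end{assumption}

\begin{assumption}\label{as:approx}
There is a finite $M\ge0$ such that
$\nm{\hat{\bm{g}}^i_t-\nabla\loss_i(\hw_t)}\le M$ for all $i$ and $t$.
\end{assumption}

\begin{thm}\label{thm}
Let $\bm{w}_t$ and $\hw_t$ follow Equations~\eqref{eq:scratch}
and~\eqref{eq:recover}, with any initial models and any threshold
$\tau\in[0,\infty]$. Let $0<\eta\le\min(\frac1\mu,\frac1L)$ and
$q=\sqrt{1-\eta\mu}$. Under Assumptions~\ref{as:convex} and~\ref{as:approx},
every round $t>0$ satisfies
\begin{align}
 \nm{\hw_t-\bm{w}_t}\le q^t\nm{\hw_0-\bm{w}_0}+\frac{1-q^t}{1-q}\,\eta M.
 \label{eq:thm}
\end{align}
\end{thm}
\begin{proof}
We bound one inner product from both sides for each client, and then average.
The full argument is in Appendix~\ref{ap:proof}.
\end{proof}

The case $\tau=\infty$ is Theorem~1 of~\cite{fedrecover}. Since $0\le q<1$, we
also obtain the consequences drawn there:

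\begin{coro}
In the setting of Theorem~\ref{thm},
$\limsup_{t\to\infty}\nm{\hw_t-\bm{w}_t}\le\eta M/(1-q)$. If $M=0$, the
distance tends to zero geometrically.
\end{coro}

\section{Evaluation}
We compare our proof with the original one and with three standard arguments
that can be adapted to Theorem~\ref{thm}. All of them end with the same
geometric sum, so we compare how they bound one round. We write $\bm{v}_i$ for
the gradient difference of client $i$.

\subsection{Compared Proofs}
\myparatight{Original proof} Appendix~A of~\cite{fedrecover} expands
$\nm{\bm{d}-\eta\sum_ip_i\bm{v}_i}^2$, splits the middle term in half, regroups
the sums, and checks the sign of a coefficient for each client. Rounds with
estimated updates form a second case. The expansion is bounded using
\begin{align*}
 \Big\Vert\sum_ip_i\bm{v}_i\Big\Vert^2\le\sum_ip_i^2\nm{\bm{v}_i}^2,
\end{align*}
which is false in general. For two clients with equal weights and the same loss
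$\frac\mu2\nm{\bm{w}}^2$, the left side is $\mu^2\nm{\bm{d}}^2$ and the right
side is half of that. By Jensen's inequality, the step becomes valid when
$p_i^2$ is replaced by $p_i$. The rest of that proof then goes through, because
$p_i(\frac1L-\eta)\ge0$.

\myparatight{Strengthened inequality} The usual stability argument, as
in~\cite{hardt}, starts from~\cite[Theorem~2.1.12]{nesterov}:
\begin{align*}
 (\mu+L)\ip{\bm{d}}{\bm{v}}\ge\mu L\nm{\bm{d}}^2+\nm{\bm{v}}^2 .
\end{align*}
This inequality needs its own proof, which passes to the auxiliary function
$\loss_i(\bm{w})-\frac\mu2\nm{\bm{w}}^2$.

\myparatight{Integrated Hessian} One can write $\bm{v}=\bm{H}\bm{d}$ for an
integrated Hessian $\bm{H}$ and bound the eigenvalues of
$\bm{I}-\eta\bm{H}$~\cite{polyak}. This uses the spectral theorem and second
derivatives. Assumption~\ref{as:convex} does not guarantee the latter, so the
full theorem needs a further approximation argument.

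\myparatight{Direct expansion} The shortest existing argument we know is the
following standard calculation, whose factor is shown to be tight for operators
in~\cite{ryu}:
\begin{align*}
 \nm{\bm{d}-\eta\bm{v}}^2
 &=\nm{\bm{d}}^2-2\eta\ip{\bm{d}}{\bm{v}}+\eta^2\nm{\bm{v}}^2\\
 &\le\nm{\bm{d}}^2-\eta(2-\eta L)\ip{\bm{d}}{\bm{v}}\\
 &\le\big(1-\eta\mu(2-\eta L)\big)\nm{\bm{d}}^2 .
\end{align*}
The last step requires checking the sign of $2-\eta L$. To reach
Theorem~\ref{thm}, one then compares the resulting factor with $1-\eta\mu$.

\subsection{Results}
\myparatight{Clients never interact} For a single client, our proof combines
\eqref{eq:convex} and~\eqref{eq:smooth} in the same proportions as Cao et al.
Doing so before aggregation removes the square of a sum, the step that needed
repair, and all coefficients that depend on the weights.
Equation~\eqref{eq:recover} removes the second case.

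\myparatight{No auxiliary result is needed} We use neither the strengthened
inequality nor a Hessian. Each of \eqref{eq:convex} and~\eqref{eq:smooth} is
applied once, at the two current models.

\myparatight{The constant appears directly} Compared with direct expansion, we
drop the expansion of the square, the intermediate factor with its sign check,
and the final comparison of factors. This saving is modest, since that
calculation is already short. The proof also separates the roles of the
parameters: $L$ enters only a sign condition, and $\mu$ enters only the rate.

\section{Discussion and Limitations}
\subsection{The Square Root in the Rate}
Take $\mu<L$, $\eta=1/L$, $\bm{d}=(1,0)$, and
$\bm{v}=(\mu,\sqrt{\mu(L-\mu)})$. Then \eqref{eq:convex}
and~\eqref{eq:smooth} are equalities, and
$\nm{\bm{d}-\eta\bm{v}}=q\nm{\bm{d}}$. At this learning rate, therefore, our
proof extracts everything the two inequalities give at one pair of points.

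For gradients, the better factor $q^2=1-\eta\mu$ is known to hold; see,
e.g.,~\cite{ryu}. It is not part of Theorem~\ref{thm}, but
Appendix~\ref{ap:sharp} shows how to obtain it from our inequality by using a
third point.

\subsection{Scope of the Assumptions}
Like the original theorem, ours takes the bound $M$ as given and does not cover
nonconvex losses. The averaging step needs the two runs to use the same
weights. These may change between rounds, which allows a shared schedule of
sampled clients. The step does not apply to Median or Trimmed-mean, which may
select different clients in each coordinate and in each run.

\section{Conclusion and Future Work}
We proved the recovery bound of FedRecover from one inner product per client
and the triangle inequality. The proof keeps the original constants and allows
abnormality fixing. Two natural next steps are to derive $M$ from the behavior
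of L-BFGS and to find an equally short analysis for robust aggregation rules.

\appendices

\section{Proof of Theorem~\ref{thm}}
\label{ap:proof}
Write $\bm{d}_t=\hw_t-\bm{w}_t$. In round $t$, let
$\bm{v}_i=\nabla\loss_i(\hw_t)-\nabla\loss_i(\bm{w}_t)$ and
$\bm{u}_i=\bm{d}_t-\eta\bm{v}_i$. By~\eqref{eq:smooth} and $\eta\le1/L$, we
have
$\ip{\bm{u}_i}{\bm{v}_i}=\ip{\bm{d}_t}{\bm{v}_i}-\eta\nm{\bm{v}_i}^2\ge0$.
Since $\bm{d}_t=\bm{u}_i+\eta\bm{v}_i$, this gives the first inequality below,
and \eqref{eq:convex} gives the second:
\begin{align}
 \nm{\bm{u}_i}^2\le\ip{\bm{u}_i}{\bm{d}_t}
 =\nm{\bm{d}_t}^2-\eta\ip{\bm{v}_i}{\bm{d}_t}\le q^2\nm{\bm{d}_t}^2 .
 \label{eq:chain}
\end{align}
Assumption~\ref{as:approx} gives $\nm{\bm{e}^i_t}\le M$. We subtract
\eqref{eq:scratch} from~\eqref{eq:recover} and apply the triangle inequality,
using $p_i\ge0$ and $\sum_ip_i=1$:
\begin{align}
 \nm{\bm{d}_{t+1}}=\Big\Vert\sum_ip_i(\bm{u}_i-\eta\bm{e}^i_t)\Big\Vert
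 \le q\nm{\bm{d}_t}+\eta M .
 \label{eq:step}
\end{align}
Iterating yields
$\nm{\bm{d}_t}\le q^t\nm{\bm{d}_0}+(1+q+\dots+q^{t-1})\eta M$, which
is~\eqref{eq:thm}.\qed

\section{The Bound without the Square Root}
\label{ap:sharp}
This appendix is not needed for Theorem~\ref{thm}. We show that
\eqref{eq:thm} also holds with $q^2$ in place of $q$. The argument adapts the
standard proof of~\cite[Theorem~2.1.5]{nesterov} and uses the three-point
identity of~\cite{chen}.

Fix a client, let $\phi(\bm{x})=\frac12\nm{\bm{x}}^2-\eta\loss_i(\bm{x})$, and
define
\begin{align*}
 B(\bm{x},\bm{y})=\phi(\bm{x})-\phi(\bm{y})
 -\ip{\nabla\phi(\bm{y})}{\bm{x}-\bm{y}} .
\end{align*}
The derivation of~\eqref{eq:chain} applies to any two points $\bm{x},\bm{y}$.
With $\bm{d}=\bm{x}-\bm{y}$ and
$\bm{u}=\nabla\phi(\bm{x})-\nabla\phi(\bm{y})$, it gives
$0\le\ip{\bm{u}}{\bm{d}}\le q^2\nm{\bm{d}}^2$. We apply this to the points
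$\bm{y}+s\bm{d}$ and $\bm{y}$, divide by $s$, and integrate over $0<s\le1$. The
result is
\begin{align*}
 0\le B(\bm{x},\bm{y})\le\tfrac{q^2}{2}\nm{\bm{x}-\bm{y}}^2
 \quad\text{for all }\bm{x},\bm{y}.
\end{align*}
If $\bm{u}\ne\bm{0}$, then $\bm{d}\ne\bm{0}$, and we set
$\bm{z}=\bm{x}-\nm{\bm{d}}\,\bm{u}/\nm{\bm{u}}$. By the definition of $B$,
\begin{align*}
 0\le B(\bm{z},\bm{y})
 &=B(\bm{z},\bm{x})+B(\bm{x},\bm{y})+\ip{\bm{u}}{\bm{z}-\bm{x}}\\
 &\le q^2\nm{\bm{d}}^2-\nm{\bm{u}}\,\nm{\bm{d}} .
\end{align*}
Hence $\nm{\bm{u}}\le q^2\nm{\bm{d}}$, which is also true when
$\bm{u}=\bm{0}$. Using this in~\eqref{eq:step} and iterating, we obtain for
$t>0$
\begin{align*}
 \nm{\bm{d}_t}\le(1-\eta\mu)^t\nm{\bm{d}_0}
 +\big(1-(1-\eta\mu)^t\big)\frac M\mu ,
\end{align*}
as claimed.\qed

\end{document}
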